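\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\allowdisplaybreaks
\def\Tr{\operatorname{Tr}}
\def\pat{\operatorname{pat}}
\def\inn{\operatorname{in}}
\def\out{\operatorname{out}}
\def\E{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\numberwithin{equation}{section}
\begin{document}

\title{Quantum reading capacity:\\Uncomputability for finite memory cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In quantum reading, a classical message is stored as a sequence of quantum channels drawn from a fixed set, called a memory cell. A reader recovers the message by calling each channel once, with arbitrary adaptive operations between the calls. We prove that the resulting quantum reading capacity, without an energy constraint, is uncomputable. From a Turing machine and a positive integer $\beta$, we construct a finite memory cell with rational entries and a threshold $R_0$. If the machine halts, then the zero-error reading capacity is at least $R_0+\beta$. If it does not halt, then the reading capacity is at most $R_0$. Thus no algorithm approximates either capacity to within any additive constant, the size of the cell being part of the input. Every channel in the construction is entanglement breaking. We also show that the general upper bound of Das and Wilde can exceed the reading capacity by an arbitrarily large additive amount. Both results follow from a converse showing that a nearly optimal reader of these cells must pass quantum fingerprints from earlier calls to later ones, along an approximate system of permutations.
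\end{abstract}

\section{Introduction}

A basic aim of quantum Shannon theory is to turn the description of a physical device into the highest rate at which that device can perform a given task. For a classical memoryless channel, Shannon's formula does so by means of a finite optimization. Much of the subject consists of looking for formulas that play the same role for quantum devices.

One such task is the readout of classical information stored in a choice of quantum operations. It was considered for unitary operations in \cite{BRV00} and was developed for optical memories, under the name quantum reading, in \cite{Pir11}. A capacity for readers who prepare all of their probes in advance was defined in \cite{PLG11}, and superadditivity in that setting was observed in \cite{LP16}. Das and Wilde \cite{DW19} pointed out that the reader holds both the input and the output of every channel. They therefore defined the quantum reading capacity with an arbitrary adaptive operation after each call. They evaluated it for several symmetric memory cells and bounded it from above, for every cell, by the largest gain in Holevo information that a single call can produce.

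Further progress has been made since. Pascual Abraldes and Winter obtained a single-letter formula for cells whose channels all measure their input in one common basis (see \cite[Section~IV-C]{SHW26}). Singh, Huang, and Wilde \cite{SHW26} gave an upper bound for arbitrary finite cells that can be evaluated by semidefinite programming, along with a numerical method for lower bounds.

However, these works leave two questions open. The first is whether the upper bound of \cite{DW19} is equal to the capacity. This is plausible, because an expression of the same form gives the entanglement-assisted classical capacity of a bipartite unitary \cite{BHLS03}. The second is whether any formula, or any hierarchy of bounds, allows the capacity of a general finite cell to be calculated.

In this paper, we answer both questions in the negative. We show that no algorithm, given a finite memory cell with rational entries, approximates its reading capacity or its zero-error reading capacity to within a fixed additive error (Theorem~\ref{thm:main} and Corollary~\ref{cor:uncomputable}). The alphabet size and the dimensions are part of the input, and there is no energy constraint. Each channel in our cells makes a two-outcome measurement and then prepares a pure state. A single-letter formula for measurements in a common basis thus gives way to uncomputability once the measurements need not commute. We also show that the upper bound of \cite{DW19} can exceed the capacity by an arbitrarily large additive amount (Corollary~\ref{cor:gap}).

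The idea of the construction is as follows. Every call emits a few quantum fingerprints \cite{BCWW01} and asks for a few others. We prove that a reader whose rate is close to a certain benchmark must, for almost every request, hand over one fingerprint from an earlier call with its label unchanged. The reader thereby wires the calls into a finite graph. The labels carry identifiers along the wires, and these identifiers contribute fully to the rate only if the graph has a prescribed pattern of short cycles. By the work of Bowen, Chapman, Lubotzky, and Vidick \cite{BCLV24,BCV25}, which builds on $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY20}, it is undecidable whether such a pattern can be realized, even approximately.

Uncomputability is known for capacities of channels with memory \cite{EP18} and for a restricted entanglement-assisted zero-error task \cite{BMZ26}. The closest work is that of Xiao \cite{Xia26}, who showed that the quantum capacity of a memoryless channel is uncomputable. That reduction also starts from \cite{BCLV24,BCV25}, treats positions in a block as the points being permuted, and uses colored identifiers to certify fixed points. It encodes the permutations in correlations among a sender's inputs and detects them through a difference of two output entropies. In quantum reading there is no such difference to exploit. Our permutations are carried out in the reader's quantum memory, and the converse has to allow them to depend on everything that has been read so far. Its tools include the product test \cite{HM13} and the recycling of approximate quantum programs \cite{YRC20}, a quantitative form of the no-programming theorem \cite{NC97}.

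The paper is organized as follows. Section~\ref{sec:prelim} collects notation and lemmas. Section~\ref{sec:cells} introduces fingerprint memory cells, and Section~\ref{sec:protocols} recalls reading protocols and capacities. Section~\ref{sec:converse} proves the converse, which is the main step. Section~\ref{sec:zero} gives a zero-error protocol. Section~\ref{sec:main} combines the two, and Section~\ref{sec:conclusion} concludes with open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quantum states, channels, and memory cells}

All Hilbert spaces are finite dimensional, and logarithms are base two. For a unit vector $|\varphi\rangle$, we write $\varphi:=|\varphi\rangle\langle\varphi|$. The maximally mixed state on $\mathbb{C}^d$ is denoted by $\pi$. The maximally mixed state on the symmetric subspace of $(\mathbb{C}^d)^{\otimes k}$ is
\begin{equation}\label{eq:haar}
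\pi^{(k)}=\int d\varphi\ \varphi^{\otimes k}=\frac{1}{d(d+1)\cdots(d+k-1)}\sum_{\tau}\tau ,
\end{equation}
where $d\varphi$ is the uniform measure and $\tau$ runs over the permutations of the $k$ factors. This subspace has dimension at least $d^k/k!$. A swap test is the measurement that distinguishes the symmetric and antisymmetric subspaces of two systems.

A finite memory cell is a family $\mc{S}=\{\mc{N}^x_{B'\to B}\}_{x\in\mc{X}}$ of quantum channels with a nonempty finite alphabet $\mc{X}$. We call it \textit{rational} if all of its Choi matrices have entries in $\mathbb{Q}(i)$. An algorithm receives such a cell as the list of these matrices.

\subsection{Entropies and information inequalities}

We use the standard properties of entropy $H$, mutual information $I$, and relative entropy $D$ \cite{W17}. If a state $\Phi$ is a function of some classical random variables, then $\Phi$ inside a mutual information stands for a register prepared in that state.

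Data processing implies, for $0\leq\Lambda\leq I$, that
\begin{equation}\label{eq:test}
D(\rho\Vert\sigma)\geq \Tr\{\Lambda\rho\}\log\frac{1}{\Tr\{\Lambda\sigma\}}-1 .
\end{equation}
Conditional entropy obeys the continuity bound \cite{Win16}
\begin{equation}\label{eq:afw}
|H(A|B)_\rho-H(A|B)_\sigma|\leq \Vert\rho-\sigma\Vert_1\log\dim A+2 .
\end{equation}
The gentle measurement lemma states that $\Vert\rho-\Pi\rho\Pi\Vert_1\leq2\sqrt{\Tr\{(I-\Pi)\rho\}}$ for a projector $\Pi$ and $\rho\geq0$ with $\Tr\{\rho\}\leq1$. If $G_t$ and $Y_t$ are classical variables such that $G_{t+1}$ determines $(G_t,Y_t)$ for every $t$, then the chain rule gives
\begin{equation}\label{eq:chain}
\sum_t I(Y_t;A|G_t)\leq\log\dim A .
\end{equation}

\begin{lemma}\label{lem:guess}
Suppose that a measurement of a system $A$ returns the classical variable $J$ with probability at least $\delta$, conditioned on each value of $J$. Then $\delta H(J)\leq I(J;A)+1$.
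\end{lemma}

\begin{proof}
Let $\hat J$ be the outcome. Using extra randomness, define a bit $Z$ such that $Z=1$ implies $\hat J=J$ and $\Pr\{Z=1|J=j\}=\delta$ for all $j$. Then $Z$ is independent of $J$, and $I(J;A)+1\geq I(J;\hat JZ)\geq I(J;\hat J|Z)\geq\delta H(J)$.
\end{proof}

\subsection{Local rules for permutations}

Let $S$ be a finite set of generators, and set $P:=S\cup S^{-1}\cup\{e\}$ and $\Delta:=|P|$. A word $w$ over $P$ represents an element $\bar w$ of the free group on $S$, with $\bar e=1$. The empty word is $\emptyset$, and $P^r$ is the set of words of length $r$. A \textit{finite action} is a homomorphism $\alpha$ from the free group to the permutations of a nonempty finite set.

\begin{definition}[Local rule]
A local rule $(S,r,\mc{A})$ consists of $S$, an integer $r\geq3$, and a nonempty family $\mc{A}$ of subsets of $P^r$, each of which contains all $w\in P^r$ with $\bar w=1$. A point $v$ of a finite action $\alpha$ is valid if $\{w\in P^r:\alpha(\bar w)v=v\}\in\mc{A}$.
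\end{definition}

\begin{example}\label{ex:rule}
Let $S=\{s_1,s_2\}$ and $r=3$. Let $\mc{A}$ consist of the sets that contain $s_1ee$ and all words representing $1$, but not $s_2^{-1}s_1s_2$. If $v$ is valid, then $\alpha(s_2)v$ is not fixed by $\alpha(s_1)$ and so is invalid. Hence at least half of the points of every finite action are invalid.
\end{example}

The following is the only undecidability result that we import.

\begin{lemma}[\cite{BCLV24,BCV25}]\label{lem:bclv}
There is an algorithm that maps a Turing machine $\mathsf{T}$ to a local rule and a rational $\lambda>0$ with the following properties. If $\mathsf{T}$ halts on the empty input, then some finite action has only valid points. Otherwise, in every finite action at least a fraction $\lambda$ of the points are invalid.
\end{lemma}

This is the combination of \cite[Theorems~7.3 and 7.4]{BCLV24} with the main theorem of \cite{BCV25}; see also \cite[Proposition~2]{Xia26}. There it is phrased in terms of a subgroup test, which is a probability distribution on finitely many challenges. Each challenge accepts or rejects a point according to which words in a finite list fix it. In the halting case some finite action is never rejected, and otherwise every finite action is rejected with probability at least $\lambda$ at a uniformly random point. To obtain a local rule, pad the listed words with $e$ to a common length $r\geq3$. Let $\mc{A}$ consist of the sets that contain all words representing $1$ and pass every challenge of positive weight. If there is no such set, then $\mathsf{T}$ does not halt, and we output Example~\ref{ex:rule} with $\lambda=1/2$.

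Our converse produces one permutation for every element of $P$, including $e$. The next lemma turns these into an action. For $w=p_1\cdots p_r$, we write $\nu_w:=\nu_{p_1}\circ\cdots\circ\nu_{p_r}$.

\begin{lemma}\label{lem:action}
Let $\{\nu_p\}_{p\in P}$ be permutations of a finite set such that $\{w\in P^r:\nu_w(v)=\nu_e^r(v)\}\in\mc{A}$ for all but a fraction $\varepsilon$ of the points $v$. Then there is a finite action in which the fraction of invalid points is at most $(1+2r^2\Delta^r)\varepsilon$.
\end{lemma}

\begin{proof}
Write $\nu\approx_\delta\nu'$ if two permutations differ on at most a fraction $\delta$ of the points. This relation is preserved by multiplication on either side. The words $ss^{-1}e^{r-2}$, $ses^{-1}e^{r-3}$, and $ess^{-1}e^{r-3}$ represent $1$, and so
\begin{equation}
\nu_s\nu_{s^{-1}}\approx_\varepsilon\nu_e^2,\qquad \nu_s\nu_e\approx_{2\varepsilon}\nu_e\nu_s\qquad(s\in S).
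\end{equation}
Define $\alpha(s):=\nu_s\nu_e^{-1}$. Then $\alpha(s)^{-1}\nu_e=\nu_e\nu_s^{-1}\nu_e\approx_{2\varepsilon}\nu_s^{-1}\nu_e^2\approx_\varepsilon\nu_{s^{-1}}$. Thus, for every $p\in P$, we have $\nu_p\approx_{3\varepsilon}\alpha(\bar p)\nu_e$ and $\nu_e\alpha(\bar p)\approx_{2\varepsilon}\alpha(\bar p)\nu_e$. Applying the first relation $r$ times and the second $r(r-1)/2$ times gives $\nu_w\approx_{2r^2\varepsilon}\alpha(\bar w)\nu_e^r$ for all $w\in P^r$. If $v$ satisfies the hypothesis and all $\Delta^r$ of these relations hold at $v$, then $\nu_e^r(v)$ is valid.
\end{proof}

\subsection{Quantum fingerprints}

We need a family of states for which the number of labels is much larger than any fixed power of the dimension. Every large subfamily should look uniformly random, and no channel should be able to change many labels. We obtain such a family by the usual combination of concentration of measure and nets \cite{HLW06}.

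\begin{lemma}\label{lem:finger}
Let $c\geq2$ be an integer, and let the integer $a$ exceed a threshold computable from $c$. Set $d:=2^a$ and $N_0:=3d^{5c}$, and let $\mc{Y}$ be a set of size $N$ with $2\leq N\leq2^{2a^3}$. One can compute unit vectors $|\phi_y\rangle\in\mathbb{Q}(i)^d$, $y\in\mc{Y}$, with the following properties.
\begin{enumerate}
\item[(a)] For every Hermitian $Q$ with $\Vert Q\Vert_\infty\leq1$, fewer than $N_0$ labels $y$ satisfy $|\Tr\{Q(\phi_y^{\otimes4}-\pi^{(4)})\}|\geq d^{-1/4}$.
\item[(b)] For every channel $\mc{E}$ on $(\mathbb{C}^d)^{\otimes c}$, fewer than $N_0$ labels $y$ admit a label $y'\neq y$ with $\Tr\{\phi_y^{\otimes c}\,\mc{E}(\phi_{y'}^{\otimes c})\}\geq d^{-c/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the vectors independently and uniformly. Recall that, for $\delta\leq1$, a subset of the unit ball of a real normed space of dimension $m$ has a $\delta$-net of size at most $(3/\delta)^m$.

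For (a), take a $d^{-1/4}/4$-net of the operators $Q$, of size at most $2^{d^9}$. If (a) fails, then some net point has $N_0$ labels with deviation at least $d^{-1/4}/2$. The function $|\varphi\rangle\mapsto\Tr\{Q\varphi^{\otimes4}\}$ is $8$-Lipschitz. By L\'evy's lemma, one such deviation has probability at most $2e^{-c_0\sqrt d}\leq N^{-3}$, where $c_0>0$ is an absolute constant. Hence (a) fails with probability at most $2^{d^9}N^{-2N_0}<1/2$.

For (b), take a $d^{-c/2}/2$-net of channels in the diamond norm, of size at most $2^{d^{4c+1}}$. If (b) fails, then some net point has $N_0$ labels $y$, each with a partner $y'\neq y$, for which the overlap is at least $d^{-c/2}/2$. A loopless graph of out-degree at most one is three-colorable. We can therefore select $N_0/3$ of these labels so that none of their partners is selected. Fix the net point, the selected labels, and their partners, and condition on all unselected vectors. The $N_0/3$ events are then independent. For any state $\sigma$ and $j:=6a^3$, Markov's inequality for the $j$th moment and \eqref{eq:haar} give
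\begin{equation}
\Pr_\varphi\left\{\Tr\{\varphi^{\otimes c}\sigma\}\geq d^{-c/2}/2\right\}\leq(2d^{c/2})^j\left(\frac{cj}{d}\right)^{cj}\leq2^{-j}\leq N^{-3}.
\end{equation}
Hence (b) fails with probability at most $2^{d^{4c+1}}N^{2N_0/3}N^{-N_0}<1/2$.

It follows that a family with both properties exists. The families that violate (a) or (b) form a closed set, because the sets of operators $Q$ and of channels $\mc{E}$ are compact. Rational points are dense in the unit sphere, so some rational family has both properties. For a given rational family, (a) and (b) are first-order statements about real numbers and can be decided \cite{Tar51}. An exhaustive search therefore finds such a family.
\end{proof}

\section{Fingerprint memory cells}\label{sec:cells}

Fix a local rule $(S,r,\mc{A})$ and integers $c\geq2$ and $a$. From now on, \textit{the constants in $O(\cdot)$ depend only on $\Delta$ and $r$, and $a$ is assumed to exceed a threshold depending only on $\Delta$, $r$, and $c$}. All of these constants and thresholds come from explicit inequalities and are computable. Set
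\begin{equation}
d:=2^a,\qquad \ell:=a^2,\qquad L:=a^3,\qquad K:=L^4,\qquad q:=1/L .
\end{equation}

We refer to the elements of $P$ as \textit{ports}. A \textit{view} is a table $b=(b_w)_{|w|\leq r}$ of strings in $\{0,1\}^\ell$, called \textit{identifiers}, indexed by words over $P$. Its \textit{pattern} is
\begin{equation}
\pat(b):=\{w\in P^r: b_w=b_{e^r}\}.
\end{equation}
A \textit{label} consists of a port, a \textit{payload} in $\{0,1\}^L$, and a table of identifiers indexed by the words of length less than $r$. The number $N$ of labels satisfies $2^L\leq N\leq2^{2L}$. Let $\{\phi_y\}_y$ be fingerprints for these labels, as given by Lemma~\ref{lem:finger}.

\begin{definition}[Fingerprint memory cell]\label{def:cell}
A letter $x=(b,u,u',z)$ consists of a view $b$ with $\pat(b)\in\mc{A}$, payloads $u=(u_p)_{p\in P}$ and $u'=(u'_p)_{p\in P}$, and a bonus $z\in\{0,1\}^K$. Its incoming and outgoing labels are
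\begin{equation}
\inn_p(x):=\big(p,u_p,(b_{wp})_{|w|<r}\big),\qquad \out_p(x):=\big(p,u'_p,(b_{w})_{|w|<r}\big).
\end{equation}
The input $B'$ has one $d$-dimensional register for each port. The channel $\mc{N}^x$ measures the POVM $\{I-\Upsilon^x,\Upsilon^x\}$, where
\begin{equation}
\Upsilon^x:=q\Big(I-\bigotimes_{p\in P}\phi_{\inn_p(x)}\Big).
\end{equation}
It outputs the classical value $(u,b_{e^r},z)$ on the first outcome and $(u,b_{e^r},\perp)$ on the second. In both cases, it also outputs the state $\bigotimes_{p\in P}\phi_{\out_p(x)}$.
\end{definition}

This cell is finite and rational. Its alphabet is nonempty, because any member of $\mc{A}$ is the pattern of a view that takes only two values. We call $(u,b_{e^r},z)$ the \textit{public part} of the letter. Its length is the benchmark rate
\begin{equation}
R_*:=\Delta L+\ell+K .
\end{equation}

Each part of the letter has its own purpose. The bonus makes it costly to submit a wrong fingerprint. The payloads make it costly to tell the reader in advance which fingerprint is required. The entry $b_w$ is meant to be the identifier of the call that one reaches by following wires backward along the word $w$. Although $b_{e^r}$ is made public, the rest of the view leaves the channel only inside fingerprints.

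\section{Quantum reading protocols and capacities}\label{sec:protocols}

We use the definitions of \cite{DW19}. A protocol with $n$ calls assigns a codeword $(x_1(m),\ldots,x_n(m))$ to each message $m$ in a set $\mc{M}$. The reader prepares a state on $R_1B'_1$. Call $v$ applies $\mc{N}^{x_v(m)}$ to $B'_v$ and returns $B_v$. Between calls, the reader applies a channel from $R_vB_v$ to $R_{v+1}B'_{v+1}$, and there is no bound on the sizes of the memories $R_v$. A final measurement of $R_nB_n$ gives an estimate of $m$. The rate is $\frac1n\log|\mc{M}|$, and the error probability is averaged over a uniform message $M$.

\begin{definition}[Reading capacities]
The quantum reading capacity $\mc{C}(\mc{S})$ is the supremum of the rates achievable with error probability tending to zero as $n\to\infty$. The zero-error quantum reading capacity $\mc{Z}(\mc{S})$ is the supremum of the rates of protocols that never err.
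\end{definition}

Repeating a zero-error protocol shows that $\mc{Z}(\mc{S})\leq\mc{C}(\mc{S})$. The general upper bound of \cite[Theorem~2]{DW19} is
\begin{equation}\label{eq:dw}
\mc{C}(\mc{S})\leq\mc{U}(\mc{S}):=\sup\left[I(X;B|R)-I(X;B'|R)\right],
\end{equation}
where the supremum is over all ensembles $\{p_X(x),\rho^x_{RB'}\}$, and $B$ is obtained by applying $\mc{N}^x$ to $\rho^x_{RB'}$.

\section{Fundamental limits on reading a fingerprint memory cell}\label{sec:converse}

In this section, we show that a rate close to $R_*$ implies the existence of a finite action with few invalid points. Let $\mc{S}$ be a fingerprint memory cell, and suppose throughout the section that $\mc{C}(\mc{S})>R_*-\ell/c$. By Fano's inequality and data processing, we can fix a protocol such that
\begin{equation}\label{eq:good}
I(M;R_nB_n)\geq n(R_*-\ell/c).
\end{equation}
None of the constants below depends on $n$ or on the protocol.

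\subsection{Reduction to an isometry acting on fingerprints}

The channel $\mc{N}^x$ can be implemented by tossing a coin. With probability $q$, the input is \textit{inspected}: it is tested with the projector $\bigotimes_p\phi_{\inn_p(x)}$, and the bonus is withheld if the test fails. Otherwise the input is discarded. Let $\omega$ consist of the message and the $n$ coins. The random variables defined next are functions of $\omega$; we do not condition on any measurement outcome.

Let $W_v$, $b(v)$, and $U_{v,p}$ be the public part, the view, and the incoming payloads of $x_v(M)$. Let $Y_{v,p}$ and $Y'_{v,p}$ be its incoming and outgoing labels. A pair $t=(v,p)$ is called a \textit{slot}, and slots are ordered lexicographically. Let $\Xi_v:=(Y_{v,p})_{p\in P}$ if call $v$ is inspected, and let $\Xi_v:=\,\perp$ otherwise. Then
\begin{equation}\label{eq:xi}
H(\Xi_v)\leq1+q\Delta\log N=O(1).
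\end{equation}
Define
\begin{equation}
\Theta_v:=(W_{v'},\Xi_{v'})_{v'<v},\qquad \Phi_v:=\bigotimes_{v'<v}\bigotimes_{p\in P}\phi_{Y'_{v',p}},\qquad\Phi:=\Phi_{n+1}.
\end{equation}
Finally, let $1-f_t$ be the overlap of $\phi_{Y_t}$ with the state submitted at slot $t$, conditioned on $\omega$.

\begin{lemma}\label{lem:reduction}
For each $v$, there is an isometry $V$, depending only on $\Theta_v$, such that the input of call $v$ conditioned on $\omega$ is a marginal of $V\Phi_vV^\dag$. Furthermore,
\begin{equation}\label{eq:reduction}
H(W_1\cdots W_n)\geq n\big(R_*-\ell/c-O(a)\big),\qquad \frac{1}{n\Delta}\sum_t\E f_t\leq L^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
A party who holds $\Theta_v$ and $\Phi_v$ can simulate the first $v-1$ calls exactly. Indeed, $\Theta_v$ specifies the public parts, which calls are inspected, and which projectors are used in them, while $\Phi_v$ supplies the quantum outputs. Let $V$ be an isometric extension of this simulation together with the reader's operations.

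In the same way, $R_nB_n$ can be generated from $\Theta_{n+1}$ and $\Phi$. Therefore
\begin{equation}
I(M;R_nB_n)\leq H(W_1\cdots W_n)+\sum_vH(\Xi_v)+n\Delta a ,
\end{equation}
and the first bound in \eqref{eq:reduction} follows from \eqref{eq:good} and \eqref{eq:xi}.

Let $h_v$ be the probability that the bonus of call $v$ is withheld. The coin of call $v$ is independent of the message and the earlier coins, so that $h_v\geq q\,\E f_{v,p}$ for every $p$. We have
\begin{align}
I(M;R_vB_v)-I(M;R_{v-1}B_{v-1})&\leq I(M;B_v|R_v)\\
&\leq\big(R_*+1-h_vK\big)+2\Delta a ,
\end{align}
where the subtracted term is zero for $v=1$. The first inequality follows from the chain rule and data processing. In the second, the term in parentheses bounds the entropy of the classical output, and $2\Delta a$ is the dimension bound for the fingerprints. Summing over $v$ and using \eqref{eq:good} gives $\frac1n\sum_vh_vK\leq\ell+1+2\Delta a\leq L$. Since $qK=L^3$, the second bound follows.
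\end{proof}

\subsection{Pointers and their entropy}

To find out where a submitted fingerprint came from, we randomize it, run the isometry backward, and see which of the emitted fingerprints has been disturbed.

Fix a slot $t=(v,p)$ and a value of $\omega$. Split the output of $V$ as $AE$, where $A$ is the register submitted at port $p$ and $E$ is everything else. Define
\begin{equation}\label{eq:rho}
\psi:=V\Phi_vV^\dag,\qquad\gamma:=\Tr_A\{\psi\},\qquad\rho:=V^\dag(\pi_A\otimes\gamma)V .
\end{equation}
Then $0\leq\rho\leq I/d$ and $\Tr\{\rho\}\leq1$. Let $\mc{R}$ be a channel, depending only on $V$, that completes the map $V^\dag(\cdot)V$ to a trace-preserving one. It satisfies $\mc{R}(\pi_A\otimes\gamma)\geq\rho$.

For a set $\Sigma$ of tensor factors of $\Phi_v$, define
\begin{equation}
\Pi_\Sigma:=\bigotimes_{i\in\Sigma}(I-\phi_{Y'_i})\otimes\bigotimes_{i\notin\Sigma}\phi_{Y'_i},\qquad\mu_i:=\Tr\{\Pi_{\{i\}}\rho\}.
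\end{equation}
These projectors are mutually orthogonal. Set $\eta:=1/(32c^2)$. The \textit{pointer} $J_t$ is the unique factor $i$ with $\mu_i\geq1-\eta$, if there is one, and $J_t:=\,\perp$ otherwise. The slot $t$ is \textit{matched} if $J_t\neq\,\perp$ and $Y'_{J_t}=Y_t$. Our goal is to prove that most slots are matched.

Let $\Gamma_v$ list the pointers of the slots of call $v$, which of these slots are matched, and $\pat(b(v))$. We use two histories:
\begin{equation}
F_v:=(\Theta_v,\Gamma_1,\ldots,\Gamma_v),\qquad G_{v,p}:=\big(F_v,\,b(1),\ldots,b(v),\,(U_{v,p'})_{p'<p}\big).
\end{equation}
From now on, $t$ is a uniformly random slot, independent of $\omega$. We write $G:=(t,G_t)$, $Y:=Y_t$, $J:=J_t$, and $f:=f_t$. Both $V$ and $J$ are functions of $G$. Since $G_{t'}$ determines $(G_t,Y_t)$ for $t'>t$, and $\Phi$ has as many factors as there are slots, \eqref{eq:chain} gives
\begin{equation}\label{eq:budget}
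I(Y;\Phi^{\otimes k}|G)\leq ka\qquad\text{for every }k\geq1 .
\end{equation}

A label $y$ is \textit{heavy} for a value $g$ of $G$ if $\Pr(y|g)>2^{-L/2}$, and it is \textit{light} otherwise. A pointer can take about $n\Delta$ values, so conditioning on pointers might seem too expensive. The next lemma shows that it is not.

\begin{lemma}\label{lem:cheap}
We have
\begin{equation}\label{eq:cheap}
\sum_v\big[\ell-H(b_{e^r}(v)|F_v)\big]=O(n\ell/c),\qquad\Pr\{Y\text{ is heavy}\}=O(1/a).
\end{equation}
\end{lemma}

\begin{proof}
Given $\Theta_v$ and two copies of $\Phi_v$, we can guess $J_{v,p}$ as follows. Apply $V$ to one copy, replace $A$ by $\pi$, and apply $\mc{R}$. Perform a swap test between each factor of the result and the same factor of the other copy. If exactly one test gives the antisymmetric outcome, output its position. Position $i$ is output with probability at least
\begin{equation}
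\Tr\Big\{\rho\Big[\frac{I-\phi_{Y'_i}}{2}\otimes\bigotimes_{j\neq i}\frac{I+\phi_{Y'_j}}{2}\Big]\Big\}\geq\frac{\mu_i}{2}.
\end{equation}
Run this procedure with probability $1/2$, and output $\perp$ in all other cases. The guess is then correct with probability at least $1/8$ for every $\omega$.

Put $F_v^-:=(\Theta_v,\Gamma_1,\ldots,\Gamma_{v-1})$. For each port $p$, Lemma~\ref{lem:guess} and \eqref{eq:chain} imply that
\begin{equation}
\sum_vH(J_{v,p}|F_v^-)\leq8\sum_v\big[I(J_{v,p};\Phi^{\otimes2}|F_v^-)+1\big]\leq8(2n\Delta a+n).
\end{equation}
The rest of $\Gamma_v$ consists of $O(1)$ bits, so that $\sum_vH(\Gamma_v|F_v^-)=O(na)$. The chain rule for the sequence $\Gamma_1,W_1,\Xi_1,\Gamma_2,\ldots$ now gives
\begin{equation}
H(W_1\cdots W_n)\leq\sum_vH(W_v|F_v)+O(na).
\end{equation}
Together with \eqref{eq:reduction}, the bound $H(W_v|F_v)\leq R_*-\ell+H(b_{e^r}(v)|F_v)$, and $a\leq\ell/c$, this proves the first claim.

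Next insert $b(v)$, which has $O(\ell)$ bits, after $\Gamma_v$ in the same sequence, and expand $W_v$ starting with its payloads. We obtain
\begin{equation}
H(W_1\cdots W_n)\leq\sum_tH(U_t|G_t)+nK+O(n\ell).
\end{equation}
Given $G_t$, the variables $U_t$ and $Y_t$ determine each other. Hence $H(Y|G)\geq L-O(\ell)$. For each $g$, there are at most $2^L$ possible labels and at most $2^{L/2}$ heavy ones, so that $H(Y|G)\leq1+L-\frac L2\Pr\{Y\text{ is heavy}\}$. The second claim follows because $\ell/L=1/a$.
\end{proof}

\subsection{Decoupling of a submitted fingerprint}

The submitted fingerprint by itself uses almost all of the information allowed by \eqref{eq:budget}. We show that it must therefore be nearly independent of $E$, even when two copies are available.

\begin{lemma}\label{lem:decouple}
Let $\bar\gamma_g:=\E[\gamma^{\otimes2}|G=g]$, and let
\begin{equation}
\varepsilon_g:=\big\Vert\,\E[\psi^{\otimes2}|G=g]-\pi^{(2)}_{A^2}\otimes\bar\gamma_g\big\Vert_1 .
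\end{equation}
Then $\E\,\varepsilon_G=O(a^{-1/2})$.
\end{lemma}

\begin{proof}
The state $\psi$ is within $2\sqrt f$, in trace norm, of a product state with first factor $\phi_Y$. Hence $\Vert\psi-\phi_Y\otimes\gamma\Vert_1\leq4\sqrt f$. By \eqref{eq:reduction}, replacing $\psi^{\otimes2}$ by $\phi_Y^{\otimes2}\otimes\gamma^{\otimes2}$ costs at most $8/L$ in trace norm on average. We make this replacement, and we adjoin two more copies of $\phi_Y$ to $A^2$ to form $A^4$. By \eqref{eq:budget}, data processing, and \eqref{eq:afw} with $\log N\leq2L$,
\begin{equation}\label{eq:two}
I(Y;A^2E^2|G)\leq2a+O(1).
\end{equation}

Let $\theta_g$ be the largest conditional probability, given $G=g$, of a set of at most $N_0$ labels. By Lemma~\ref{lem:cheap}, $\E\theta_G\leq O(1/a)+N_02^{-L/2}=O(1/a)$. Lemma~\ref{lem:finger}(a) gives $\Vert\E[\phi_Y^{\otimes4}|g]-\pi^{(4)}\Vert_1\leq d^{-1/4}+2\theta_g$. By \eqref{eq:afw}, it follows that
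\begin{equation}\label{eq:four}
H(A^4|G)\geq4a-O(1).
\end{equation}
Now consider that
\begin{align}
I(Y;E^2|G)&\geq I(A^4;E^2|G)\\
&\geq H(A^4|G)-2H(A^2|E^2G)\\
&=H(A^4|G)-2I(Y;A^2E^2|G)+2I(Y;E^2|G).
\end{align}
The first inequality holds because $A^4$ is prepared from $Y$. The second follows from strong subadditivity. The equality holds because $A^2$ is pure given $Y$. Rearranging and using \eqref{eq:two} and \eqref{eq:four}, we find that
\begin{equation}\label{eq:small}
I(Y;E^2|G)=O(1).
\end{equation}

It remains to convert \eqref{eq:small} into a bound in trace norm. Fix $g$ and an operator $0\leq T\leq I$ on the tensor product of the symmetric subspace of $A^2$ with $E^2$. On this space, let $\widetilde T:=T-I\otimes\Tr_{A^2}\{\pi^{(2)}T\}$, and extend $\widetilde T$ by zero. Then $\Vert\widetilde T\Vert_\infty\leq1$ and $\Tr_{A^2}\{\widetilde T\}=0$. Define the Hermitian operator $T_\varphi:=\Tr_{A^2}\{\varphi^{\otimes2}\widetilde T\}$ on $E^2$. Numbering four copies of $A$, we have
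\begin{equation}\label{eq:square}
T_\varphi^2=\Tr_{1234}\{\varphi^{\otimes4}\,\widetilde T_{12}\widetilde T_{34}\},
\end{equation}
where both operators on the right also act on the same $E^2$.

Average \eqref{eq:square} using \eqref{eq:haar}. The operator $\widetilde T_{12}\widetilde T_{34}$ absorbs the transpositions $(12)$ and $(34)$ on either side. Each of the $24$ permutations therefore contributes the same term as the identity, $(13)$, or $(13)(24)$. These terms are $0$, $\Tr_1\{(\Tr_2\widetilde T)^2\}$, and $\Tr_{12}\{\widetilde T^2\}$, and each has norm at most $d^3$. Thus $\int d\varphi\,T_\varphi^2\leq(24/d)I$.

By \eqref{eq:square}, $\Tr\{\bar\gamma_gT_\varphi^2\}=\Tr\{Q\varphi^{\otimes4}\}$, where $Q$ is the Hermitian part of $\Tr_{E^2}\{\bar\gamma_g\widetilde T_{12}\widetilde T_{34}\}$ and has norm at most one. Lemma~\ref{lem:finger}(a) then gives a set $\mc{B}$ of fewer than $N_0$ labels such that
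\begin{equation}
\Tr\{\bar\gamma_gT_{\phi_y}^2\}\leq24/d+d^{-1/4}\leq d^{-1/5}\qquad(y\notin\mc{B}).
\end{equation}
Apply \eqref{eq:test} to the state of $YE^2$ given $g$ and the product of its marginals, with $\Lambda=\sum_{y\notin\mc{B}}|y\rangle\langle y|\otimes T^2_{\phi_y}$. This yields
\begin{equation}
\E\big[\Tr\{\gamma^{\otimes2}T_{\phi_Y}^2\}\,\big|\,g\big]\leq\theta_g+\frac{5}{a}\big[I(Y;E^2|G=g)+1\big]=:\delta_g .
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}
\Tr\big\{T\big(\E[\phi_Y^{\otimes2}\otimes\gamma^{\otimes2}|g]-\pi^{(2)}\otimes\bar\gamma_g\big)\big\}=\E\big[\Tr\{\gamma^{\otimes2}T_{\phi_Y}\}\,\big|\,g\big]\leq\sqrt{\delta_g}.
\end{equation}
Since $T$ was arbitrary, the two states in parentheses differ by at most $2\sqrt{\delta_g}$ in trace norm. By \eqref{eq:small}, $\E\delta_G=O(1/a)$. Concavity of the square root concludes the proof.
\end{proof}

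\subsection{Most slots are matched}

We first show that a submitted fingerprint usually comes from a single tensor factor.

\begin{lemma}\label{lem:single}
We have $\Pr\{J=\,\perp\}=O(1/c)$.
\end{lemma}

\begin{proof}
On two copies of the space of $\Phi_v$, let $\Pi$ be the tensor product over all factors of the symmetric projectors. This is the accepting projector of the product test \cite{HM13}. Since $\Phi_v$ is a pure product state, the projector $V^{\otimes2}\Pi V^{\dag\otimes2}$ accepts $\psi^{\otimes2}$ with certainty. It therefore accepts $\pi^{(2)}\otimes\bar\gamma_g$ with probability at least $1-\varepsilon_g$. Since $\pi\otimes\pi\geq\pi^{(2)}/2$, it accepts $\pi\otimes\pi\otimes\bar\gamma_g$ with probability at least $(1-\varepsilon_g)/2$.

Replacing the second copy of $A$ by $\pi$ in the definition of $\varepsilon_g$ shows that $\E[\psi\otimes(\pi\otimes\gamma)|g]$ is within $\varepsilon_g$ of $\pi\otimes\pi\otimes\bar\gamma_g$. By \eqref{eq:rho} and Lemma~\ref{lem:decouple}, we conclude that
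\begin{equation}\label{eq:half}
\E\Tr\{\Pi(\Phi_v\otimes\rho)\}\geq\tfrac12-O(a^{-1/2}),\qquad\E\Tr\{\Pi(\rho\otimes\rho)\}\geq\tfrac12-O(a^{-1/2}).
\end{equation}

We now bound both traces from above. Let $\mu:=\sum_i\mu_i$. Since $\Pi_\emptyset$ has rank one and $\rho\leq I/d$,
\begin{equation}
\Tr\{\Pi(\Phi_v\otimes\rho)\}=\sum_\Sigma2^{-|\Sigma|}\Tr\{\Pi_\Sigma\rho\}\leq\frac1d+\frac\mu2+\frac{1-\mu}{4}.
\end{equation}
The first bound in \eqref{eq:half} thus implies that $\E[1-\mu]=O(a^{-1/2})$.

Let $\rho'$ be the compression of $\rho$ by the projector $\sum_i\Pi_{\{i\}}$. By the gentle measurement lemma, $\Vert\rho-\rho'\Vert_1\leq2\sqrt{1-\mu}$. The marginal $\rho'_\Sigma$ on a set $\Sigma$ of factors is an orthogonal direct sum of two terms. The first is $\bigotimes_{i\in\Sigma}\phi_{Y'_i}$ with weight $\sum_{i\notin\Sigma}\mu_i$. The second is the partial matrix element of $\rho'$ in the vector $\bigotimes_{i\notin\Sigma}|\phi_{Y'_i}\rangle$, which is at most $I/d$ and has trace at most one. The projector $\Pi$ is the average, over a uniformly random set $\Sigma$, of the operator that swaps the factors in $\Sigma$. Therefore
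\begin{align}
\Tr\{\Pi(\rho'\otimes\rho')\}=\E_\Sigma\Tr\{(\rho'_\Sigma)^2\}&\leq\E_\Sigma\Big(\sum_{i\notin\Sigma}\mu_i\Big)^2+\frac1d\\
&=\frac{\mu^2+\sum_i\mu_i^2}{4}+\frac1d\leq\frac{1+\max_i\mu_i}{4}+\frac1d ,
\end{align}
where an empty maximum is zero. Replacing $\rho'$ by $\rho$ changes the left side by at most $4\sqrt{1-\mu}$. The second bound in \eqref{eq:half} now gives $\E[1-\max_i\mu_i]=O(a^{-1/4})$. By Markov's inequality, $\Pr\{J=\,\perp\}=O(c^2a^{-1/4})$, which is $O(1/c)$ for $a\geq c^{12}$.
\end{proof}

The reader might still alter the fingerprint in that factor, under the control of the other factors. We exclude this by using those factors repeatedly as a program, in the manner of \cite{YRC20}.

\begin{proposition}\label{prop:matched}
A uniformly random slot is unmatched with probability $O(1/c)$.
\end{proposition}

\begin{proof}
Let $\mathsf{B}$ be the event that $J\neq\,\perp$, $Y'_J\neq Y$, $f\leq\eta$, and $Y$ is light. By Lemmas~\ref{lem:reduction}, \ref{lem:cheap}, and \ref{lem:single}, it suffices to prove that $\Pr\{\mathsf{B}\}=O(1/c)$.

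Fix a value $g$ for which $J=i\neq\,\perp$. We call the factors of $\Phi_v$ other than $i$ the \textit{program}. A \textit{cycle} is the following channel acting on the program and on one $d$-dimensional input. Place the input in position $i$ and apply $V$. Output $A$ and put $\pi$ in its place. Finally, apply $\mc{R}$ and discard position $i$. This channel depends only on $g$.

For labels $y'$ and $y$, consider the following test on one copy of $\Phi_v$. Run $c$ cycles in succession with the same program, each with input $\phi_{y'}$, and accept if the $c$ outputs pass the projector $\phi_y^{\otimes c}$. Set $k:=\lceil32L/(ca)\rceil$. Let $\Lambda_{y',y}$ be the POVM element for the event that this test, performed separately on $k$ copies of $\Phi_v$, accepts at least $k/2$ times.

Suppose first that $\mathsf{B}$ occurs and that $(y',y)=(Y'_i,Y)$. In the first cycle, $V$ acts on $\Phi_v$ itself. The output has overlap $1-f\geq1-\eta$ with $\phi_Y$, and the program afterward has overlap at least $\mu_i\geq1-\eta$ with its original pure state. Their joint state thus has overlap at least $1-2\eta$ with the product of these two pure states, and it is within $\sqrt{2\eta}$ of that product in normalized trace distance. By the triangle inequality, the error after $c$ cycles is at most $c\sqrt{2\eta}=1/4$. Each test therefore accepts with probability at least $3/4$, and Markov's inequality gives
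\begin{equation}\label{eq:complete}
\Tr\{\Lambda_{Y'_i,Y}\Phi_v^{\otimes k}\}\geq1/2\qquad\text{on }\mathsf{B}.
\end{equation}

Next consider any $\omega$ consistent with $g$. Its program turns the $c$ cycles into a channel on $(\mathbb{C}^d)^{\otimes c}$. By Lemma~\ref{lem:finger}(b), for all $y$ outside a set of fewer than $N_0$ labels depending on $\omega$, and for all $y'\neq y$,
\begin{equation}\label{eq:sound}
\Tr\{\Lambda_{y',y}\Phi_v^{\otimes k}\}\leq2^kd^{-ck/4}\leq2^{-cak/8}\leq N^{-2}.
\end{equation}

We combine these tests over $y'$, in the spirit of the quantum OR bound \cite{HLM17}. Let $\Omega_y:=\sum_{y'\neq y}\Lambda_{y',y}$. Define $\Lambda_y:=\Omega_y(I+\Omega_y)^{-1}$ for light $y$ and $\Lambda_y:=0$ for heavy $y$. Then $0\leq\Lambda_y\leq I$ and $\Lambda_y\leq\Omega_y$. Operator monotonicity of $x/(1+x)$ gives $\Lambda_y\geq\Lambda_{y',y}/2$ for light $y$ and $y'\neq y$.

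By \eqref{eq:complete}, the test $\sum_y|y\rangle\langle y|\otimes\Lambda_y$ accepts the joint state of $Y$ and $\Phi_v^{\otimes k}$, given $g$, with probability at least $\Pr\{\mathsf{B}|g\}/4$. In the product of the two marginals, the label and $\omega$ are drawn independently given $g$. By \eqref{eq:sound}, this product is accepted with probability at most $N^{-1}+N_02^{-L/2}\leq2^{-L/3}$. Applying \eqref{eq:test}, averaging over $g$, and using \eqref{eq:budget}, we arrive at
\begin{equation}
\frac{L}{12}\Pr\{\mathsf{B}\}\leq I(Y;\Phi^{\otimes k}|G)+1\leq ka+1\leq\frac{32L}{c}+a+1 .
\end{equation}
Hence $\Pr\{\mathsf{B}\}=O(1/c)$.
\end{proof}

\subsection{Converse bound}

\begin{theorem}\label{thm:converse}
Let $\mc{S}$ be the fingerprint memory cell of a local rule $(S,r,\mc{A})$, with $c\geq2$ and with $a$ above a threshold computable from $\Delta$, $r$, and $c$. If $\mc{C}(\mc{S})>R_*-a^2/c$, then there is a finite action in which the fraction of invalid points is at most $\kappa/c$, where $\kappa$ is computable from $\Delta$ and $r$ alone.
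\end{theorem}

\begin{proof}
Labels contain their ports, and so a matched slot $(v,p)$ points to a factor $(v',p)$ with $v'<v$. In this case set $\nu_p(v):=v'$, unless an earlier matched slot has the same pointer. Each $\nu_p$ is then a partial injection of $\{1,\ldots,n\}$, and its restriction to the first $v$ calls is determined by $F_v$. If a matched slot $t$ repeats the pointer of an earlier matched slot, then $G_t$ determines $Y_t$, and so $Y_t$ is heavy. By Lemma~\ref{lem:cheap} and Proposition~\ref{prop:matched}, the expected number of slots at which $\nu_p(v)$ is undefined is $O(n/c)$.

Say that a call $v$ is \textit{complete} if $\nu_w(v)$ is defined for every $w\in P^r$. By injectivity, each undefined slot makes at most $r\Delta^r$ calls incomplete. The number $n_1$ of incomplete calls therefore satisfies $\E n_1=O(n/c)$.

Equality of the labels at a matched slot implies that $b_{wp}(v)=b_w(\nu_p(v))$ for $|w|<r$. By induction, every complete call satisfies
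\begin{equation}\label{eq:ids}
b_w(v)=b_\emptyset(\nu_w(v))\qquad(w\in P^r).
\end{equation}
For such a call, define
\begin{equation}
\mc{D}_v:=\{\nu_w(v):w\in\pat(b(v))\}.
\end{equation}
This set contains $\nu_e^r(v)$, and every call $v'$ in it has $b_\emptyset(v')=b_{e^r}(v)$.

Say that a complete call $v$ is \textit{stale} if $\mc{D}_v$ meets $\mc{D}_{v'}$ for some complete $v'<v$. Whether this happens, and for which $v'$, is determined by $F_v$. When it happens, $b_{e^r}(v)=b_{e^r}(v')$, which is also determined by $F_v$. Thus $\ell-H(b_{e^r}(v)|F_v)\geq\ell\Pr\{v\text{ is stale}\}$. By Lemma~\ref{lem:cheap}, the number $n_2$ of stale calls satisfies $\E n_2=O(n/c)$.

Fix a value of $\omega$ for which $n_1+n_2=O(n/c)$. The remaining $n-n_1-n_2$ calls have pairwise disjoint, nonempty sets $\mc{D}_v\subseteq\{1,\ldots,n\}$. At most $n_1+n_2$ of these sets can have two or more elements. If $\mc{D}_v$ has exactly one element, then
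\begin{equation}
\{w\in P^r:\nu_w(v)=\nu_e^r(v)\}=\pat(b(v))\in\mc{A}.
\end{equation}
Here the left side contains the right because $\mc{D}_v=\{\nu_e^r(v)\}$, and the reverse inclusion follows from \eqref{eq:ids}. This identity thus holds for all but $2(n_1+n_2)$ calls. Extend each $\nu_p$ to a permutation and apply Lemma~\ref{lem:action}.
\end{proof}

\section{Zero-error reading of a fingerprint memory cell}\label{sec:zero}

When the local rule can be satisfied, the reader only needs to store each fingerprint and submit it at a prescribed later call.

\begin{proposition}\label{prop:achieve}
If some finite action has only valid points, then the fingerprint memory cell satisfies
\begin{equation}
\mc{Z}(\mc{S})\geq R_*-\ell_0,\qquad\text{where }\ell_0:=\lceil r\log\Delta\rceil .
\end{equation}
\end{proposition}

\begin{proof}
Let $\alpha$ be such an action. Join $v$ to $\alpha(\bar w)v$ whenever $w\in P^r$ and the two points differ. Since $P$ is closed under inversion, this graph has degree less than $\Delta^r$. It therefore has a proper coloring by strings of $\ell_0$ bits.

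The protocol has $m>r$ rounds, with one call $(j,v)$ for each round $j$ and each point $v$. Introduce identifiers $\iota(j,v)$ for $1-r\leq j\leq m$, each consisting of the color of $v$ followed by $\ell-\ell_0$ free bits. Also introduce payloads $u(j,v,p)$ for $0\leq j\leq m$. The message consists of the free bits for $1\leq j\leq m-r$, the payloads for $1\leq j\leq m-1$, and one bonus for every call. All other free bits and payloads are zero. The letter at $(j,v)$ consists of its bonus and
\begin{equation}
b_w=\iota\big(j-|w|,\alpha(\bar w)v\big),\qquad u'_p=u(j,v,p),\qquad u_p=u\big(j-1,\alpha(\bar p)v,p\big).
\end{equation}
Because of the coloring, $\pat(b)=\{w\in P^r:\alpha(\bar w)v=v\}\in\mc{A}$, so that this is an allowed letter.

The incoming labels of the first round do not depend on the message, and the reader prepares their fingerprints directly. For $j\geq2$, the incoming label of $(j,v)$ at port $p$ equals the outgoing label of $(j-1,\alpha(\bar p)v)$ at port $p$. The reader submits that stored fingerprint. No fingerprint is needed twice, because $\alpha(\bar p)$ is a permutation.

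Every call then returns its entire public part with certainty, and the public parts contain the whole message. The rate tends to $\Delta L+(\ell-\ell_0)+K$ as $m\to\infty$.
\end{proof}

\section{Uncomputability of quantum reading capacities}\label{sec:main}

\subsection{Reduction from the halting problem}

\begin{theorem}\label{thm:main}
There is an algorithm that takes a Turing machine $\mathsf{T}$ and a positive integer $\beta$, and outputs a finite rational memory cell $\mc{S}$ and a rational number $R_0$, such that
\begin{align}
\mathsf{T}\text{ halts on the empty input}&\ \Longrightarrow\ \mc{C}(\mc{S})\geq\mc{Z}(\mc{S})\geq R_0+\beta,\\
\mathsf{T}\text{ does not halt on the empty input}&\ \Longrightarrow\ \mc{Z}(\mc{S})\leq\mc{C}(\mc{S})\leq R_0 .
\end{align}
Each channel of $\mc{S}$ is a two-outcome measurement followed by the preparation of a pure state. The alphabet size and the dimensions depend on $\mathsf{T}$ and $\beta$.
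\end{theorem}

\begin{proof}
Compute the local rule and the number $\lambda$ of Lemma~\ref{lem:bclv}. Choose an integer $c\geq2$ with $\kappa/c<\lambda$, where $\kappa$ is the constant in Theorem~\ref{thm:converse}. Then choose $a$ above the threshold of that theorem and large enough that $a^2/c\geq\beta+\ell_0$. Compute the fingerprints by Lemma~\ref{lem:finger}, and output the cell of Definition~\ref{def:cell} together with $R_0:=R_*-a^2/c$.

If $\mathsf{T}$ halts, then Proposition~\ref{prop:achieve} gives $\mc{Z}(\mc{S})\geq R_*-\ell_0\geq R_0+\beta$. If $\mathsf{T}$ does not halt, then every finite action has more than a fraction $\kappa/c$ of invalid points, and Theorem~\ref{thm:converse} gives $\mc{C}(\mc{S})\leq R_0$.
\end{proof}

\begin{corollary}\label{cor:uncomputable}
Fix any $\beta>0$. Even for finite rational memory cells of entanglement-breaking channels, there is no algorithm for either of the following tasks:
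\begin{enumerate}
\item given $\mc{S}$, output a rational number within $\beta$ of $\mc{C}(\mc{S})$;
\item given $\mc{S}$, enumerate rational upper bounds on $\mc{C}(\mc{S})$ whose infimum is at most $\mc{C}(\mc{S})+\beta$.
\end{enumerate}
The same is true with $\mc{Z}$ in place of $\mc{C}$.
\end{corollary}

\begin{proof}
We may take $\beta$ to be an integer. Apply Theorem~\ref{thm:main} with gap $3\beta$. An algorithm for the first task would decide whether $\mathsf{T}$ halts. An algorithm for the second would eventually produce a bound below $R_0+3\beta$ if and only if $\mathsf{T}$ does not halt. Running it alongside $\mathsf{T}$ would again decide the halting problem.
\end{proof}

In particular, $\mc{C}$ is not given by optimizing a computable entropic expression over systems of computably bounded dimension. Nor can any computable hierarchy of semidefinite upper bounds converge to it for every finite cell.

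\subsection{The general upper bound is not tight}

The following result uses only Example~\ref{ex:rule} and Theorem~\ref{thm:converse}. It does not depend on Lemma~\ref{lem:bclv}.

\begin{corollary}\label{cor:gap}
For every $\beta>0$, there is a finite rational memory cell $\mc{S}$ of entanglement-breaking channels for which the bound in \eqref{eq:dw} satisfies $\mc{U}(\mc{S})\geq\mc{C}(\mc{S})+\beta$.
\end{corollary}

\begin{proof}
Take the fingerprint memory cell for the rule in Example~\ref{ex:rule}, for which $\Delta=5$, and fix an integer $c\geq2$ with $c>2\kappa$. By Theorem~\ref{thm:converse}, $\mc{C}(\mc{S})\leq R_*-a^2/c$ for all large $a$.

Every value of the public part occurs in some letter. Indeed, fix a member of $\mc{A}$, let $b_w$ equal the desired identifier for the words in it, and let $b_w$ be a different identifier elsewhere. Choose one letter for each public part, and let $X$ be uniform on these letters. Let $R$ be trivial, and let $\rho^x_{B'}:=\bigotimes_p\phi_{\inn_p(x)}$. The bonus is never withheld, so that $I(X;B)=R_*$, whereas $I(X;B')\leq5a$. Hence
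\begin{equation}
\mc{U}(\mc{S})-\mc{C}(\mc{S})\geq a^2/c-5a ,
\end{equation}
which tends to infinity with $a$.
\end{proof}

The bound \eqref{eq:dw} grants the reader any input ensemble at the price of its Holevo information. In an actual protocol that ensemble has to be assembled from the outputs of earlier calls, and for this cell there is no consistent way to do so at the full rate.

\section{Conclusion}\label{sec:conclusion}

We have shown that the adaptive quantum reading capacity and the zero-error quantum reading capacity of finite rational memory cells cannot be approximated algorithmically to within any additive constant. This is so even when all of the channels are entanglement breaking. We have also shown that the upper bound of \cite{DW19} can exceed the capacity by an arbitrarily large additive amount.

Several questions remain open. Our cells are very large, and the gap in Theorem~\ref{thm:main} is small in comparison with their capacity. We therefore do not know whether the capacity can be approximated to within a constant factor, or whether it is computable for cells of a fixed small size. Theorem~\ref{thm:converse} is a weak converse, and so it does not settle the computability of the strong converse reading capacity. Finally, the protocol of Section~\ref{sec:zero} relies on feeding outputs back as inputs, and a different construction would be needed to treat the non-adaptive reading capacity.

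\begin{thebibliography}{99}

\bibitem{BRV00} S.~Bose, L.~Rallan, and V.~Vedral, ``Communication capacity of quantum computation,'' \emph{Phys. Rev. Lett.}, vol.~85, p.~5448, 2000.

\bibitem{Pir11} S.~Pirandola, ``Quantum reading of a classical digital memory,'' \emph{Phys. Rev. Lett.}, vol.~106, p.~090504, 2011.

\bibitem{PLG11} S.~Pirandola, C.~Lupo, V.~Giovannetti, S.~Mancini, and S.~L. Braunstein, ``Quantum reading capacity,'' \emph{New J. Phys.}, vol.~13, p.~113012, 2011.

\bibitem{LP16} C.~Lupo and S.~Pirandola, ``Super-additivity and entanglement assistance in quantum reading,'' arXiv:1603.01433.

\bibitem{DW19} S.~Das and M.~M. Wilde, ``Quantum reading capacity: General definition and bounds,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019. arXiv:1703.03706.

\bibitem{SHW26} V.~Singh, Z.~Huang, and M.~M. Wilde, ``Efficiently computable bounds on the energy-constrained quantum reading capacity,'' arXiv:2610.08945.

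\bibitem{BHLS03} C.~H. Bennett, A.~W. Harrow, D.~W. Leung, and J.~A. Smolin, ``On the capacities of bipartite Hamiltonians and unitary gates,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, p.~1895, 2003.

\bibitem{BCWW01} H.~Buhrman, R.~Cleve, J.~Watrous, and R.~de~Wolf, ``Quantum fingerprinting,'' \emph{Phys. Rev. Lett.}, vol.~87, p.~167902, 2001.

\bibitem{BCLV24} L.~Bowen, M.~Chapman, A.~Lubotzky, and T.~Vidick, ``The Aldous--Lyons conjecture I: Subgroup tests,'' arXiv:2408.00110.

\bibitem{BCV25} L.~Bowen, M.~Chapman, and T.~Vidick, ``The Aldous--Lyons conjecture II: Undecidability,'' arXiv:2501.00173.

\bibitem{JNVWY20} Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright, and H.~Yuen, ``$\mathrm{MIP}^*=\mathrm{RE}$,'' arXiv:2001.04383.

\bibitem{EP18} D.~Elkouss and D.~P\'erez-Garc\'ia, ``Memory effects can make the transmission capability of a communication channel uncomputable,'' \emph{Nat. Commun.}, vol.~9, p.~1149, 2018.

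\bibitem{BMZ26} A.~Bhattacharyya, A.~Mehta, and Y.~Zhao, ``On the undecidability of quantum channel capacities,'' arXiv:2601.22471.

\bibitem{Xia26} M.~Xiao, ``The uncomputability of quantum capacity,'' arXiv:2612.19998.

\bibitem{HM13} A.~W. Harrow and A.~Montanaro, ``Testing product states, quantum Merlin--Arthur games and tensor optimization,'' \emph{J. ACM}, vol.~60, no.~1, 2013.

\bibitem{YRC20} Y.~Yang, R.~Renner, and G.~Chiribella, ``Optimal universal programming of unitary gates,'' \emph{Phys. Rev. Lett.}, vol.~125, p.~210501, 2020.

\bibitem{NC97} M.~A. Nielsen and I.~L. Chuang, ``Programmable quantum gate arrays,'' \emph{Phys. Rev. Lett.}, vol.~79, p.~321, 1997.

\bibitem{W17} M.~M. Wilde, \emph{Quantum Information Theory}, 2nd ed. Cambridge University Press, 2017.

\bibitem{Win16} A.~Winter, ``Tight uniform continuity bounds for quantum entropies: Conditional entropy, relative entropy distance and energy constraints,'' \emph{Commun. Math. Phys.}, vol.~347, p.~291, 2016.

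\bibitem{HLW06} P.~Hayden, D.~W. Leung, and A.~Winter, ``Aspects of generic entanglement,'' \emph{Commun. Math. Phys.}, vol.~265, p.~95, 2006.

\bibitem{Tar51} A.~Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.

\bibitem{HLM17} A.~W. Harrow, C.~Y.-Y. Lin, and A.~Montanaro, ``Sequential measurements, disturbance and property testing,'' in \emph{Proc. 28th ACM--SIAM Symposium on Discrete Algorithms}, 2017.

\end{thebibliography}

\end{document}
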